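# Stable Fixed Points of PWL Neural Networks Beyond Zaslavsky's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one-hidden-layer networks on $\mathbb R^d$ with piecewise linear (PWL) activation that have many stable fixed points, where stability is measured by the spectral norm of the Jacobian. With $n$ hard tanh neurons in the plane we obtain $\frac56n^2-O(n^{5/3})$ such points, while $n^2+1$ cannot be exceeded. In every fixed dimension $d\ge2$, our count asymptotically exceeds Zaslavsky's number $\sum_{j\le d}\binom nj$, by a factor that grows exponentially with $d$. This limits possible improvements of Beise's hyperplane arrangement bounds and disproves one case of the bound stated there for hard tanh.

## 1 Introduction

Beise [1] bounds the number of stable fixed points of a PWL network by the number of its linear regions. Pals et al. [5] use a similar count for low-rank recurrent networks. For one hidden layer of $n$ hard tanh neurons on $\mathbb R^d$, the bound is asymptotic to $(2n)^d/d!$. Under conditions on the weights, [1, Theorem 5.1] lowers it to Zaslavsky's number, which is asymptotic to $n^d/d!$. The best earlier lower bound known to us for fixed $d$ is $(\lfloor n/d\rfloor+1)^d$. It comes from one staircase per coordinate, in analogy with the product constructions for linear regions in [3, 6].

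We show that Zaslavsky's number is exceeded in every dimension $d\ge2$. In the plane the factor is $5/3$, and a factor above $2$ is impossible. As in [1, Theorem 4.5], our networks add small saw-tooth functions [3, 7] to the identity. The new ingredient consists of three families of nearly parallel lines, each spaced much more finely than the next where the two cross, in cyclic order. At these crossings, half of the linear regions contain a stable fixed point, compared with a quarter in the product construction.

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. We identify vectors with linear forms and write $t_+=\max(t,0)$. We consider networks with $n$ neurons,

$$f(x)=\boldsymbol W\,\Phi(\boldsymbol Vx+u)+z,\qquad \boldsymbol V,\boldsymbol W^T\in\mathbb R^{n\times d},\tag{1}$$

where $\Phi$ applies in each component a PWL activation

$$\phi(t)=\alpha t+\beta+\sum_{a=1}^k\delta_a(t-\tau_a)_+,\qquad k\ge1,\quad \tau_1<\dots<\tau_k,\quad\delta_a\ne0 .$$

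We call $\phi$ **balanced** if all $|\delta_a|$ are equal, and then normalize $|\delta_a|=1$. Examples are ReLU and leaky ReLU ($k=1$), and **hard tanh**, $\phi(t)=\max(-1,\min(1,t))$ ($k=2$).

Following [1], a fixed point is **stable** if $f$ is differentiable near it and the Jacobian there has norm less than $1$. Let $S_\phi(n,d)$ be the largest number of stable fixed points of a network (1). It is nondecreasing in $n$.

The neurons define $n$ groups of at most $k$ parallel hyperplanes. These cut $\mathbb R^d$ into at most

$$\boldsymbol r_d(n,k)=\sum_{j=0}^d\binom njk^j$$

regions, and $S_\phi(n,d)\le\boldsymbol r_d(n,k)$; see [1, Proposition 3.2, Theorem 4.4 and Section 6]. For $k=1$ this is Zaslavsky's number [9]. A standard degree argument saves a factor of two.

**Proposition 2.1.** *If $\phi$ is bounded, then $S_\phi(n,d)\le\frac12(\boldsymbol r_d(n,k)+1)$.*

The proof is given in Section 8.

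## 3 Fans of Nearly Parallel Hyperplanes

We reduce the construction of networks to a question about quadratic forms. A **fan** is a triple $(\ell,w,\rho)$, where $\ell,\rho$ are affine functions on $\mathbb R^d$ and $w$ is a linear form. The linear part of $\ell$ is denoted by $v$. A fan describes a saw-tooth with output direction $w$ and with breaks along the hyperplanes $\ell=j\varepsilon\rho$, for $j=0,1,2,\dots$ and small $\varepsilon$. Thus $\rho$ prescribes the local spacing of these hyperplanes.

**Definition 3.1.** Let $(\ell_i,w_i,\rho_i)$, $1\le i\le N$, be fans, and let $m\ge2$ be even. A set $B$ of $d$ indices is a **vertex** if the forms $v_i$, $i\in B$, are independent and the common zero $p_B$ of the $\ell_i$, $i\in B$, satisfies

$$\ell_i(p_B)\ne0\quad(i\notin B),\qquad \rho_i(p_B)\neq0\quad(i\in B).$$

A matrix $L\in\mathbb R^{B\times B}$ is **admissible** at $B$ if

$$2(m+2)\sum_{j\in B}|L_{ij}|\,|\rho_j(p_B)|<|\rho_i(p_B)|\qquad(i\in B).\tag{2}$$

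The **weight** of a vertex is the maximum, over admissible $L$, of the number of $\sigma\in\{\pm1\}^B$ for which

$$Q_\sigma(x)=\sum_{i\in B}w_i(x)\Big(\sigma_iv_i(x)+\sum_{j\in B}L_{ij}v_j(x)\Big)\tag{3}$$

is positive definite. The **total weight** is the sum of the weights of all vertices.

**Proposition 3.2.** *Let $\phi$ be balanced. If $N\ge d$ fans have total weight $T$ for the parameter $m$, then some network (1) with at most*

$$N(m+3)+2dk^d\binom Nd$$

*neurons has at least $(km/2)^d\,T$ stable fixed points.*

The proof is given in Section 8. The first summand pays for the saw-tooth functions. The second pays for a separate linear correction $L$ at each crossing, and it does not depend on $m$.

## 4 Stable Fixed Points in the Plane

If every $d$-set of fans has weight one, Proposition 3.2 gives about $n^d/d!$ stable fixed points for hard tanh. To exceed this, we need vertices at which a single matrix $L$ serves two sign patterns.

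**Proposition 4.1.** *Let $m\ge2$ be even and let $N$ be a positive multiple of $3$. There are $N$ fans in $\mathbb R^2$ such that every pair is a vertex of weight at least $1$, and $N^2/3$ pairs have weight at least $2$.*

*Proof.* Choose pairwise independent linear forms with $a_0+a_1+a_2=0$, and read indices modulo $3$. Put $\mu=1/(2m+4)$ and $\kappa=\mu^2/4$. Define three model fans by

$$\ell_t=a_t-1,\qquad w_t=a_{t-1},\qquad \rho_t=1+\mu-a_{t+1}.$$

At the crossing of $\ell_t=0$ and $\ell_{t+1}=0$ we have $a_t=a_{t+1}=1$ and $a_{t+2}=-2$. Hence $\rho_t=\mu$ and $\rho_{t+1}=3+\mu$ there. Let $L$ have zero diagonal and

$$L_{t+1,t}=2,\qquad L_{t,t+1}=-\kappa .$$

Condition (2) reads $2<3+\mu$ and $\mu(3+\mu)/4<\mu$, so $L$ is admissible. For $\sigma=(e,e)$ with $e=\pm1$,

$$\begin{aligned}Q_\sigma&=e\,(a_{t-1}a_t+a_ta_{t+1})+2a_t^2-\kappa\,a_{t-1}a_{t+1}\\&=(2-e)\,a_t^2+\kappa\,a_ta_{t+1}+\kappa\,a_{t+1}^2 .\end{aligned}$$

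Both forms are positive definite because $0<\kappa<4$. Thus each pair of model fans has weight at least $2$. All inequalities used are strict, so they persist under small changes of the fans.

Now replace the model fan $t$ by $N/3$ fans of **type** $t$, with

$$v=a_t+\theta a_{t-1},\qquad \ell=v-1,\qquad w=\frac{a_{t-1}+\theta a_t}{1+\theta^2},\qquad \rho=\rho_t,$$

for distinct, sufficiently small $\theta\in(0,1)$. No two of the $N$ lines are parallel. After small changes of the constant terms, first of the $\ell$ and then of the $\rho$, every pair is a vertex. The $N^2/3$ pairs of different types keep weight at least $2$.

For a fan of type $t$,

$$vw=a_ta_{t-1}+\frac{\theta}{1+\theta^2}\,(a_t^2+a_{t-1}^2).$$

The difference of two such forms with parameters $\theta>\theta'$ is positive definite. Hence $L=0$ and $\sigma=(1,-1)$ give weight at least $1$ to every pair of equal type. ∎

The proof needs $\rho_t$ to be much smaller than $\rho_{t+1}$ at their crossing, for all three values of $t$. This would be impossible with constant spacings, that is, with parallel lines in each fan.

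**Theorem 4.2.** *For every balanced activation,*

$$S_\phi(n,2)\ge\tfrac5{12}\,\boldsymbol r_2(n,k)-O(n^{5/3}).$$

*In particular, for hard tanh,*

$$\tfrac56n^2-O(n^{5/3})\le S_\phi(n,2)\le n^2+1 .$$

*Proof.* Let $N=3\lfloor n^{1/3}\rfloor$, and let $m$ be the largest even integer with $N(m+3)+4k^2\binom N2\le n$. Then $Nm=n-O(n^{2/3})$. Propositions 3.2 and 4.1 give at least

$$\frac{k^2m^2}4\Big(\frac56N^2-\frac N2\Big)=\frac5{24}k^2n^2-O(n^{5/3})$$

stable fixed points, and $\boldsymbol r_2(n,k)=k^2n^2/2+O(n)$. The upper bound follows from Proposition 2.1, since $\boldsymbol r_2(n,2)=2n^2+1$. ∎

No other choice of fans does better.

**Proposition 4.3.** *Any $N$ fans in $\mathbb R^2$ have total weight at most $\binom N2+N^2/3$.*

The proof, given in Section 8, shows that the pairs of weight two form a graph without a complete subgraph on four vertices.

## 5 Higher Dimensions and the Hard Tanh Bound

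Write $[y^d]$ for the coefficient of $y^d$, and define

$$c_d=\sup_{C\in\mathbb N}\ \frac{d!}{C^d}\,[y^d]\Big(1+y+\frac56y^2\Big)^C .$$

**Theorem 5.1.** *For every balanced activation and every $d\ge2$,*

$$\liminf_{n\to\infty}\frac{S_\phi(n,d)}{\boldsymbol r_d(n,k)}\ge\frac{c_d}{2^d}.$$

*For hard tanh, this means $S_\phi(n,d)\ge(c_d-o(1))\,\boldsymbol r_d(n,1)$. Moreover, $c_d>1$ for all $d\ge2$, and $c_d>1.06^d$ for all sufficiently large $d$.*

The proof, given in Section 8, pulls back $C$ copies of the planar configuration along generic affine maps.

We now turn to [1, Theorem 5.1]. Let $\nu_j$ be the rows of $\boldsymbol V$ and $\omega_j$ the columns of $\boldsymbol W$. For hard tanh and $n\ge d$, the second case of that theorem asserts the bound $\boldsymbol r_d(n,1)$ whenever

$$\min_j\ \|\nu_j\|\,\|\omega_j\|^2\ge1.\tag{4}$$

In [1], the factor $\|\omega_j\|^2$ is expressed through the singular value decomposition of $\boldsymbol W$.

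**Corollary 5.2.** *This assertion holds for $d=1$. For every $d\ge2$, it fails for all sufficiently large $n$.*

*Proof.* For $d=1$, Proposition 2.1 gives the bound $n+1=\boldsymbol r_1(n,1)$.

For $d\ge2$ and large $n$, Theorem 5.1 provides a network $f$ with more than $\boldsymbol r_d(n,1)$ stable fixed points. Absorb constant neurons into $z$, and split other neurons until there are again $n$ of them. Now all $\nu_j$ and $\omega_j$ are nonzero. The network $\lambda f(x/\lambda)$ has the same number of stable fixed points, and the left side of (4) is multiplied by $\lambda$. Take $\lambda$ large. ∎

The gap in the argument lies in [1, Lemma 8.8], which does not account for cancellation between neurons. The first case of the theorem, with $\boldsymbol V=\boldsymbol W^T$ and $\|\omega_j\|\ge1$, is not affected.

The proof in [1] suggests that the scale-invariant condition $\|\nu_j\|\|\omega_j\|\ge1$ may have been intended in place of (4). The networks above need not satisfy it. The following separate example shows that this condition is also insufficient, at least in large dimension. It uses the edges of a cube that meet its middle hyperplane, cf. [4].

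**Proposition 5.3.** *For odd $d\ge129$ and $n=d+2$, there is a hard tanh network with all $\|\nu_j\|,\|\omega_j\|\ge1$ and more than $\boldsymbol r_d(n,1)$ stable fixed points.*

*Proof.* Let $\mathbf 1$ be the all-ones vector, let $\lambda>1$, and put

$$f(x)=\lambda\Phi(x)+\mathbf 1\,\phi(\mathbf 1^Tx)-(1+1/d)\,\mathbf 1\,\phi(\mathbf 1^Tx).$$

Suppose that $y$ has $j$-th entry $0$, all other entries $\pm1$, and $\mathbf 1^Ty=0$. Then $\lambda y$ is a fixed point with Jacobian $\lambda e_je_j^T-\mathbf 1\mathbf 1^T/d$. At $\lambda=1$ this matrix has norm $\sqrt{1-1/d}$, so the point is stable for $\lambda$ close to $1$. The number of such $y$ is

$$d\binom{d-1}{(d-1)/2}\ge\frac{d\,2^{d-1}}{\sqrt{2(d-1)}}>2^{d+2}\ge\boldsymbol r_d(n,1).\qquad∎$$

## 6 Comparison of the Bounds

The table lists bounds on $S_\phi(n,d)/\boldsymbol r_d(n,1)$ for hard tanh as $n\to\infty$. The entries for $d=3,4$ in the second row use $C=d$.

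| | $d=2$ | $d=3$ | $d=4$ | large $d$ |
|---|---|---|---|---|
| Lower bound from staircases | $1/2$ | $2/9$ | $3/32$ | $d!/d^d$ |
| Lower bound from Theorem 5.1 | $5/3$ | $4/3$ | $91/64$ | $1.06^d$ |
| Upper bound from Proposition 2.1 | $2$ | $4$ | $8$ | $2^{d-1}$ |
| Upper bound from [1, Theorem 4.4] | $4$ | $8$ | $16$ | $2^d$ |

For a finite instance, take the three model fans of Proposition 4.1 and $m=124$. Proposition 3.2 yields a planar hard tanh network with $429$ neurons and at least $6\cdot124^2=92256$ stable fixed points, whereas $\boldsymbol r_2(429,1)=92236$.

## 7 Conclusion

For planar hard tanh networks, the region bound on stable fixed points can be improved asymptotically by a factor of $2$, but by no factor above $12/5$. Without restrictions on the weights, Zaslavsky's number is not an upper bound, even after multiplication by a constant independent of the dimension. We have not determined the exact leading constant for any $d\ge2$. In particular, Proposition 4.3 shows that $\frac56n^2$ is optimal only within the construction of Section 3.

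## 8 Auxiliary Results and Proofs

*Proof (Proposition 2.1).* The map $G(x)=x-f(x)$ is affine on each region. Choose a small vector $\xi$ outside the images under $G$ of the hyperplanes and of the regions on which $G$ is singular. This is possible because these images form a null set. Each region then contains at most one solution of $G(x)=\xi$.

Let $N_+$ and $N_-$ count the solutions with positive and negative Jacobian determinant. Since $f$ is bounded, $G$ has Brouwer degree $1$ on a large ball [2, Chapter 1]. Therefore

$$N_+-N_-=1,\qquad N_++N_-\le\boldsymbol r_d(n,k).$$

Near a stable fixed point, the PWL map $f$ is differentiable and hence affine, and its Jacobian $J$ satisfies $\det(I-J)>0$. For small $\xi$, each stable fixed point thus contributes its own solution to $N_+$. ∎

**Lemma 8.1.** *On any bounded set, the identity of $\mathbb R^d$ is computed by $d$ neurons. Given distinct points $p_1,\dots,p_M$ and matrices $A_1,\dots,A_M\in\mathbb R^{d\times d}$, there is a network with at most $d(2M-1)$ neurons that equals $A_i(x-p_i)$ near $p_i$ for every $i$.*

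*Proof.* Choose $t_0$ inside a linear piece of $\phi$ with nonzero slope, and let $t$ range over a bounded interval. For small $\kappa>0$, $t$ is an affine function of the neuron $\phi(t_0+\kappa t)$. This proves the first claim. Likewise, $(t-c)_+$ is an affine function of this neuron and of $\phi(\tau_1+\kappa(t-c))$. A PWL curve with $q$ breakpoints therefore needs at most $q+1$ neurons on the interval.

Choose a basis $y_1,\dots,y_d$ of linear forms, each injective on $\{p_1,\dots,p_M\}$. Write

$$A_i(x-p_i)=\sum_{l=1}^d b_{il}\,\big(y_l(x)-y_l(p_i)\big),\qquad b_{il}\in\mathbb R^d.$$

For each $l$, linear interpolation gives a PWL curve $h_l:\mathbb R\to\mathbb R^d$ with at most $2M-2$ breakpoints that equals $b_{il}(t-y_l(p_i))$ near each $y_l(p_i)$. The map $\sum_lh_l(y_l(x))$ has the required form near each $p_i$. ∎

*Proof (Proposition 3.2).* We may assume $T>0$.

**The saw-tooth.** Let $s$ be the PWL function with nodes $0,1,\dots,m+2$ that vanishes outside $(0,m+2)$ and satisfies $s(j)=(-1)^j/2$ for $1\le j\le m+1$. Then

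$$s(t)=(-1)^{j+1}\big(t-j-\tfrac12\big)\qquad(j\le t\le j+1,\ 1\le j\le m).$$

Write $s(t)=\sum_{j=0}^{m+2}\gamma_j(t-j)_+$. Compact support gives $\sum\gamma_j=\sum j\gamma_j=0$. Put

$$\psi(t,r)=\sum_j\gamma_j(t-jr)_+ .$$

The two identities imply $\psi(t,r)=|r|\,s(t/r)$ for $r\ne0$ of either sign, and $\psi(t,0)=0$. In particular, $\psi$ vanishes if $|t|\ge(m+2)|r|$. They also give, for $\zeta>0$,

$$\zeta\sum_j\gamma_j\,\phi\Big(\frac{t-jr}\zeta\Big)=\sum_{a=1}^k\delta_a\,\psi(t-\zeta\tau_a,r).\tag{5}$$

**The network.** For each vertex $B$, fix a matrix $L_B$ attaining its weight. Let $V_B$ and $W_B$ be the matrices with rows $v_i$ and $w_i$, $i\in B$. For $(a_i)\in\{1,\dots,k\}^B$, define a point $p$ by

$$\ell_i(p)=\zeta\tau_{a_i}\qquad(i\in B).$$

This gives $M\le k^d\binom Nd$ points in total, each tending to its $p_B$ as $\zeta\to0$. Fix $\zeta$ so small that the points are distinct, that (2) holds with $p$ in place of $p_B$, and that $p$ satisfies no further equation $\ell_i(p)=\zeta\tau_a$.

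By Lemma 8.1, some network $g$ equals $W_B^TL_BV_B(x-p)$ near each of these points. For $\varepsilon>0$, define

$$g_\varepsilon(x)=g(x)+\sum_{i=1}^N w_i\sum_{a=1}^k\delta_a\,\psi\big(\ell_i(x)-\zeta\tau_a,\ \varepsilon\rho_i(x)\big),$$

where $w_i$ is regarded as a vector. By (5), this uses at most $N(m+3)+d(2M-1)$ neurons.

**The zeros.** Fix one point $p$ and substitute $x=p+\varepsilon V_B^{-1}t$, with $t\in\mathbb R^B$. For bounded $t$ and small $\varepsilon$, only the $d$ saw-tooth terms belonging to $p$ can be nonzero. Hence $g_\varepsilon(x)=\varepsilon W_B^TG_\varepsilon(t)$, where

$$G_\varepsilon(t)_i=(L_Bt)_i+\delta_{a_i}\,\psi\big(t_i,\ \rho_i(p+\varepsilon V_B^{-1}t)\big).$$

This formula also defines $G_0$. Put $r_i=\rho_i(p)$. For $(j_i)\in\{1,\dots,m\}^B$, consider the box given by $j_i\le t_i/r_i\le j_i+1$. On this box,

$$G_0(t)_i=(L_Bt)_i+\sigma_i\big(t_i-(j_i+\tfrac12)r_i\big),\qquad\sigma_i=(-1)^{j_i+1}\delta_{a_i}\operatorname{sign}r_i.\tag{6}$$

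By (2), $|(L_Bt)_i|<|r_i|/2$ throughout the box. The map

$$t\mapsto\big((j_i+\tfrac12)r_i-\sigma_i(L_Bt)_i\big)_{i\in B}$$

therefore sends the box into its interior. By Brouwer's theorem, $G_0$ has a zero $t^*$ in the interior. Each sign pattern $\sigma$ arises from exactly $(m/2)^d$ boxes.

Suppose that $Q_\sigma$ is positive definite. It is the quadratic form of

$$H_\sigma=W_B^T(\operatorname{diag}\sigma+L_B)V_B,$$

so all three factors are invertible. In a fixed neighborhood of $t^*$ and for small $\varepsilon$, the map $G_\varepsilon$ is given by (6) with $r_i$ replaced by $\rho_i(p+\varepsilon V_B^{-1}t)$. It is thus affine there, with coefficients tending to those of $G_0$. Consequently $G_\varepsilon$ has a zero near $t^*$, and the Jacobian of $g_\varepsilon$ at the corresponding point tends to $H_\sigma$.

Fix $\varepsilon$ small. Then $g_\varepsilon$ has at least $k^d(m/2)^dT$ distinct zeros, near each of which it is affine with a Jacobian $H$ satisfying $y^THy>0$ for all $y\ne0$.

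**Stability.** With $d$ more neurons, we realize $f(x)=x-\eta g_\varepsilon(x)$ on a ball containing these zeros in its interior. They are fixed points of $f$. For sufficiently small $\eta>0$, each of the finitely many matrices $H$ satisfies

$$\|(I-\eta H)y\|^2=1-2\eta\,y^THy+\eta^2\|Hy\|^2<1\qquad(\|y\|=1).$$

Hence all these fixed points are stable. ∎

*Proof (Proposition 4.3).* Write $[\cdot,\cdot]$ for the determinant on $\mathbb R^2$. Let $\{i,j\}$ be a vertex and let $L$ be admissible. By (2),

$$|L_{ii}|,\,|L_{jj}|<\tfrac18,\qquad |L_{ij}L_{ji}|<\tfrac1{64}.$$

So $\det(\operatorname{diag}\sigma+L)$ has the sign of $\sigma_i\sigma_j$. A matrix with positive definite quadratic form has positive determinant. Therefore the weight is at most $2$, and weight $2$ requires two opposite patterns $\pm\sigma$.

In that case, evaluate $Q_{\sigma}$ and $Q_{-\sigma}$ at a nonzero $x$ with $v_j(x)=0$. Positivity of both gives $|w_i(x)|<|L_{ii}w_i(x)+L_{ji}w_j(x)|$, and hence

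$$\tfrac78\,\big|[w_i,v_j]\big|<|L_{ji}|\,\big|[w_j,v_j]\big| .$$

The same holds with $i$ and $j$ exchanged. Thus $[w_i,v_i]$ and $[w_j,v_j]$ are nonzero, and

$$\chi_{ij}=\frac{[w_i,v_j]\,[w_j,v_i]}{[w_i,v_i]\,[w_j,v_j]}\qquad\text{satisfies}\qquad|\chi_{ij}|<\frac1{49}.$$

Suppose that four fans have weight $2$ pairwise. Let $P_i$ be the projection onto $\mathbb Rw_i$ along $\mathbb Rv_i$, and put $U_i=2P_i-I$. Then $\operatorname{tr}(P_iP_j)=\chi_{ij}$, where $\chi_{ii}=1$, and so

$$\tfrac12\operatorname{tr}(U_iU_j)=2\chi_{ij}-1 .$$

The four $U_i$ lie in the three-dimensional space of traceless matrices, so the $4\times4$ matrix $(2\chi_{ij}-1)$ is singular. But it lies within spectral distance $6/49$ of the symmetric matrix $2I-\mathbf 1\mathbf 1^T$, whose eigenvalues are $\pm2$. This is a contradiction.

By Turán's theorem [8], a graph on $N$ vertices without a complete subgraph on four vertices has at most $N^2/3$ edges. This bounds the number of pairs of weight $2$. ∎

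**Lemma 8.2.** *Let $m\ge2$ be even, $N$ a positive multiple of $3$, and $C\in\mathbb N$. There are $CN$ fans in $\mathbb R^d$ with total weight at least*

$$[y^d]\Big(1+Ny+\Big(\binom N2+\frac{N^2}3\Big)y^2\Big)^C.$$

*Proof.* Choose affine maps $\pi_1,\dots,\pi_C:\mathbb R^d\to\mathbb R^2$ with linear parts $P_c$, and a number $R>1$. The $c$-th **cluster** consists of the fans

$$\big(\ell\circ\pi_c,\ \ w\circ P_c,\ \ R^c\,\rho\circ\pi_c\big),$$

where $(\ell,w,\rho)$ runs through the planar fans of Proposition 4.1.

Consider a set $B$ of $d$ fans with at most two from each cluster. We show that, for generic $\pi_c$ and large $R$, it is a vertex whose weight is at least the product of the planar weights of its pairs within clusters. There are finitely many such $B$, and summing over them proves the lemma.

**Genericity.** List the nonempty intersections of $B$ with the clusters as blocks $B_1,\dots,B_h$, in increasing order of the clusters. Let $V_b$ and $W_b$ have rows $v_i$ and $w_i$, $i\in B_b$.

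In the plane, any two of the forms $v$ are independent. So are any two of the forms $w$, because every pair has positive weight. By choosing $P_c$, we can therefore prescribe either $V_b$ or $W_b$ arbitrarily, independently for different blocks. For generic $P_1,\dots,P_C$, it follows that the stacked matrices

$$(V_1,\dots,V_b,W_{b+1},\dots,W_h),\qquad0\le b\le h,\tag{7}$$

are all invertible. In particular, $p_B$ is defined, and it does not depend on $R$.

For a cluster contributing two fans, the remaining vertex conditions are inherited from the plane. If cluster $c$ contributes one fan, translate $\pi_c$ along the planar line of that fan. This leaves $p_B$ fixed and moves $\pi_c(p_B)$ along the whole line. On this line, neither the fan's own $\rho$ nor any other $\ell$ vanishes identically. If the cluster contributes no fan, $\pi_c$ can be translated freely. Thus all vertex conditions hold for generic translation parts.

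**A splitting of $\mathbb R^d$.** Put

$$X_b=\{x:\ V_ex=0\text{ for }e<b,\quad W_ex=0\text{ for }e>b\}.$$

By (7), $\dim X_b=|B_b|$, and both $V_b$ and $W_b$ map $X_b$ bijectively onto $\mathbb R^{B_b}$. For $x=x_1+\dots+x_h$ with $x_b\in X_b$, we have

$$V_bx=\sum_{e\le b}V_bx_e,\qquad W_bx=\sum_{e\ge b}W_bx_e.\tag{8}$$

The first system is triangular. Hence $\mathbb R^d=X_1\oplus\dots\oplus X_h$, and $V_1x,\dots,V_{b-1}x$ determine $x_1,\dots,x_{b-1}$ linearly.

**Diagonal blocks of $L$.** If $|B_b|=2$, use the matrix attaining the planar weight, and allow every sign pattern counted by that weight. Here $\ker V_b=\ker W_b$, so by (8) both maps vanish on every $X_e$ with $e\ne b$. For each allowed pattern, the block contributes to (3) a positive definite form in $x_b$ alone.

If $|B_b|=1$, use the entry $0$, and fix the sign $\sigma_b$ for which $\sigma_b(W_bx_b)(V_bx_b)$ is positive definite on $X_b$. By (8), the block contributes this form together with mixed terms, each bilinear in two different components of $x$.

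So far, (3) is a positive definite form plus mixed terms. The mixed terms are the same for all allowed sign patterns.

**Blocks below the diagonal.** By choosing these blocks of $L$, we can add to (3) any expression

$$\sum_b(W_bx)^T\,T_b(x_1,\dots,x_{b-1})=\sum_e\sum_{b\le e}(W_bx_e)^T\,T_b(x_1,\dots,x_{b-1})$$

with linear maps $T_b$. It consists of mixed terms only. Since $W_e$ is bijective on $X_e$, the summand with $b=e$ can be any bilinear form in $x_e$ and $(x_1,\dots,x_{e-1})$. Choosing $T_2,\dots,T_h$ successively, we cancel all mixed terms. Set the blocks above the diagonal to zero. Now $Q_\sigma$ is positive definite for every allowed pattern, with one matrix $L$ that does not depend on $R$.

It remains to check (2). For a row in cluster $c$, divide both sides by $R^c$. The diagonal block alone satisfies the strict inequality, and the other blocks contribute $O(1/R)$. Hence $L$ is admissible for large $R$. ∎

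*Proof (Theorem 5.1).* Fix $C$ and $N$ with $CN\ge d$. As $n\to\infty$, Proposition 3.2 for $CN$ fans permits an even $m\sim n/(CN)$. Since $\boldsymbol r_d(n,k)\sim(kn)^d/d!$, Lemma 8.2 gives

$$\liminf_{n\to\infty}\frac{S_\phi(n,d)}{\boldsymbol r_d(n,k)}\ge\frac{d!}{2^dC^d}\,[y^d]\Big(1+y+\Big(\frac56-\frac1{2N}\Big)y^2\Big)^C .$$

Let $N\to\infty$ and take the supremum over $C$. The statement for hard tanh follows from $\boldsymbol r_d(n,2)\sim2^d\,\boldsymbol r_d(n,1)$.

For $C\ge d$, the expression defining $c_d$ equals

$$\frac{d!}{C^d}\sum_{0\le j\le d/2}\frac{C!}{j!\,(d-2j)!\,(C-d+j)!}\Big(\frac56\Big)^j .$$

As $C\to\infty$, the terms $j=0,1$ sum to $1+\frac2{3C}\binom d2+O(C^{-2})$. Hence $c_d>1$ for $d\ge2$. Finally, take $C=2d$ and keep only the term $j=\lfloor d/4\rfloor$. By Stirling's formula, its $d$-th root tends to

$$\frac{16}{5e}\Big(\frac23\Big)^{1/4}=1.0637\ldots\qquad∎$$
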